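# A Pointwise Factor 3 Rounding of the Characteristic Function for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li's 1.488-approximation algorithm for metric uncapacitated facility location describes a client by its characteristic function, the quantile function of its fractional connection distance. We ask whether rounding can preserve this function pointwise. We show that every fractional solution has a rounding that opens each facility with at most its fractional probability and stretches every quantile of every client by a factor of at most 3. In every outcome, its facility cost exceeds the fractional one by at most the largest cost of a facility. The factor 3 is optimal.

The proof of this theorem is not efficient. In polynomial time we obtain the factor 5. We also obtain the factor 3 if the facility cost is bounded only in expectation, or if one further facility may be opened outside both the probability and the cost bounds. For priority $k$-supplier with outliers, it follows that the natural LP has integrality gap exactly 3 and that there is a 5-approximation algorithm. The best earlier bound known to us was $1+3\sqrt3\approx 6.196$.

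*Keywords:* Approximation, Facility Location Problem, Randomized Rounding

## 1. Introduction

In this paper, we study the distribution of a client's connection cost in the metric uncapacitated facility location (UFL) problem. An instance consists of facilities $\mathcal F$ with costs $f_i\ge0$, clients $\mathcal C$, and a metric $d$ on $\mathcal F\cup\mathcal C$. Opening a set $S\subseteq\mathcal F$ costs $f(S)=\sum_{i\in S}f_i$, and client $j$ then pays $C_j=d(j,S)$. We write $f_{\max}=\max_i f_i$.

Shmoys, Tardos and Aardal [19] gave the first constant approximation ratio for the total cost. Byrka [4] reached 1.5 with a rounding that first scales the fractional solution by a factor $\gamma$, and Li [16] reached 1.488 by choosing $\gamma$ at random. Recently, OpenAI [18] refined the iterative rounding of Byrka et al. [5] in a way that approaches the 1.463 lower bound of Guha and Khuller [11]. Hajiaghayi, Mahdian and Mirrokni [12] then attained that bound.

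The main tool of [16] is the *characteristic function* $h_j$ of a client $j$. Its value $h_j(p)$ is the least radius within which $j$ finds fractional opening $p$. Scaling by $\gamma$ turns this function into $h_j(p/\gamma)$. A random integral solution has a characteristic function too: let $H_j(p)$ be the least radius within which $j$ finds an open facility with probability $p$. Li bounds the area under $H_j$, which is $\mathbb E[C_j]$. We ask for the least $\lambda$ such that some rounding guarantees
$$H_j(p)\le\lambda\,h_j(p/\gamma)\qquad\text{for all } j\in\mathcal C \text{ and all } p\in(0,1]. \tag{1}$$
Such a rounding is said to have *dilation* $\lambda$. It controls every nondecreasing function of every client's distance at once. We also ask that the facility cost be controlled in every outcome, and not only on average.

The closest earlier work concerns unit costs. Harris et al. [13] studied *chance $k$-coverage*, where each client names a radius and a probability. They lose a factor 3 in the radius if all radii or all probabilities are equal, and a factor 9 in general. With one copy of a client for each radius, their rounding has dilation 9. For the related priority $k$-supplier problem with outliers, Bajpai et al. [3] obtained the ratio 9, and Chekuri and Song [9] improved it to $1+3\sqrt3$. When the facility cost is bounded only in expectation, the rounding of [5] loses a factor $(3^q+1)/2$ in the $q$-th moment of $C_j$, for every $q\ge1$.

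We show that the answer is 3.

**Theorem 1.** *Let $y$ be a fractional solution with facility cost $F^*>0$, and let $\gamma>0$. There is a random set $S\subseteq\mathcal F$ such that*

*(i) $\Pr[i\in S]\le\gamma y_i$ for every facility $i$;*

*(ii) $H_j(p)\le 3h_j(p/\gamma)$ for every client $j$ and every $p\in(0,1]$;*

*(iii) $f(S)<\gamma F^*+f_{\max}$ in every outcome.*

*For every $\gamma>0$ and $p\in(0,1]$, there is an instance in which (i) alone forces $H_j(p)\ge3h_j(p/\gamma)>0$ for some client $j$.*

Our proof uses maximum weight independent sets. The next theorem states what we can do efficiently.

**Theorem 2.** *For rational data, each of the following distributions can be computed in polynomial time.*

*(a) Given $0<\gamma_1<\dots<\gamma_T$, a random chain $S_1\subseteq\dots\subseteq S_T$ in which each $S_\ell$ satisfies (i) and (ii) with $\gamma=\gamma_\ell$.*

*(b) Given $\gamma>0$, and assuming $F^*>0$, a random pair $(S,b)$ with $b\in\mathcal F$ such that $S$ satisfies (i) and (iii), $S$ has dilation 5, and $S\cup\{b\}$ has dilation 3.*

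If $F^*=0$, the sets in (a) have cost 0, so the assumption $F^*>0$ loses nothing. Unit costs give the following consequences, where $1\le k\le|\mathcal F|$.

**Corollary 3.** *(a) Suppose that some distribution over sets of at most $k$ facilities has $\Pr[C_j\le r_j]\ge p_j$ for all $j$. In polynomial time we can achieve any one of the following for all $j$:*

- *$\Pr[C_j\le5r_j]\ge p_j$ with at most $k$ facilities;*
- *$\Pr[C_j\le3r_j]\ge p_j$ with at most $k+1$ facilities;*
- *for fixed $\epsilon\in(0,1)$, $\Pr[C_j\le3r_j]\ge(1-\epsilon)p_j$ with at most $k$ facilities.*

*(b) Priority $k$-supplier with outliers has a 5-approximation algorithm, and its natural LP has integrality gap exactly 3.*

Thus the LP in (b) estimates the optimum within a factor 3. Any smaller factor is NP-hard even without priorities and outliers [14]. We do not know a polynomial-time algorithm for Theorem 1 itself. Our results also do not improve the approximation ratio of UFL, which depends only on the mean of $C_j$.

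The proof of Theorem 2(a) is a short greedy argument. For a single $\gamma$, the potential function of [5] suggests another route to it. The main work lies in (iii). As in [16], we introduce a 0-sum game, but our adversary puts a price on each facility and a penalty on each ball. We answer with the dual ascent of Jain and Vazirani [15], with penalties as in [8], raising the balls one at a time in order of radius. With this order, every maximal independent set of tight facilities serves each unpaid ball within three times that ball's own radius.

To reach the right facility cost, we adapt the continuity argument by which Archer, Rajagopalan and Shmoys [2] bounded the integrality gap of $k$-median by 3. The efficient version walks between independent sets, an idea of Ahmadian et al. [1]. A factor 5 arises from one additional hop also in the ordered $k$-median algorithm of Chakrabarty and Swamy [7].

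Section 2 reviews the characteristic function, and Section 3 contains the proofs.

## 2. Review of the Characteristic Function in [16]

The natural LP relaxation of UFL is
$$\min\ \sum_i f_iy_i+\sum_{i,j}d(i,j)x_{i,j}\quad\text{s.t.}\quad\sum_i x_{i,j}=1\ \ \forall j,\qquad 0\le x_{i,j}\le y_i\le1\ \ \forall i,j.$$
Given $y$, it is best to assign each client to its nearest unit of opening. So we call any $y\in[0,1]^{\mathcal F}$ with $\sum_iy_i\ge1$ a *fractional solution*. It need not be optimal. Let $F^*=\sum_if_iy_i$ and $\overline y=\gamma y$. We use the conventions $d(j,\emptyset)=\infty$ and $\min\emptyset=\infty$.

**Definition 4 (balls and volume).** For $j\in\mathcal C$ and $r\ge0$, let $B(j,r)=\{i\in\mathcal F:d(i,j)\le r\}$. The *volume* of $I\subseteq\mathcal F$ is $\mathsf{vol}(I)=\sum_{i\in I}\overline y_i$.

**Definition 5 (characteristic functions).** For a client $j$, a random set $S$ and $p>0$, let
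$$h_j(p)=\min\Big\{r\ge0:\sum_{i\in B(j,r)}y_i\ge p\Big\},\qquad H_j(p)=\min\{r\ge0:\Pr[d(j,S)\le r]\ge p\}.$$

On $(0,1]$, $h_j$ is the function of [16, Definition 15]. If $U$ is uniform on $(0,1]$, then $H_j(U)$ has the distribution of $C_j$. Hence (1) implies
$$\mathbb E[g(C_j)]\le\int_0^1g\big(\lambda h_j(p/\gamma)\big)\,\mathrm dp$$
for every nondecreasing $g:[0,\infty]\to[0,\infty]$.

Independent sampling, which [4, 16] use outside their clusters, has no finite dilation. Suppose that many tiny facilities of total volume $0.9$ lie at distance 0 from $j$. One of them opens with probability about $1-e^{-0.9}$, so $H_j(0.9)>0=h_j(0.9/\gamma)$.

We shall verify (1) ball by ball.

**Claim 6.** *A random set has dilation $\lambda$ if, for every client $j$ and every $r\in\{d(i,j):i\in\mathcal F\}$,*
$$\Pr[C_j\le\lambda r]\ge\min\{1,\mathsf{vol}(B(j,r))\}. \tag{2}$$

*Proof.* Let $p\in(0,1]$ and $r=h_j(p/\gamma)$. If $r$ is finite, it is the distance from $j$ to some facility, and $\mathsf{vol}(B(j,r))\ge p$. Then (2) gives $H_j(p)\le\lambda r$. □

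## 3. Roundings of Dilation 3

In Section 3.1 we ignore condition (iii) and show that the optimal dilation is 3. Section 3.2 reduces the full problem to a game. Section 3.3 develops the dual ascent, and Sections 3.4 and 3.5 use it to prove Theorems 1 and 2(b). Section 3.6 proves Corollary 3.

### 3.1. Bounding the Facility Cost in Expectation

We maintain a finite list of *scenarios*. Each has a positive probability and a set $S$ of open facilities. Initially there is one scenario, with probability 1 and $S=\emptyset$.

To *place* an amount $\delta>0$ at a facility $i$, sort the scenarios by nonincreasing $d(i,S)$. Select an initial segment of total probability $\min\{1,\delta\}$, splitting one scenario if necessary. Add $i$ to every selected scenario.

**Lemma 7.** *Fix a ball $I=B(j,r)$. After any sequence of placements, either $d(j,S)\le3r$ in every scenario, or $\Pr[S\cap I\ne\emptyset]$ is at least the total amount placed in $I$.*

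*Proof.* We use induction. The first alternative persists once it holds, and placements outside $I$ preserve the second. So assume the second, and place $\delta$ at some $i\in I$. If $\delta\ge1$, every scenario receives $i$ and the first alternative holds. Assume $\delta<1$.

If no selected scenario met $I$ before the placement, then $\Pr[S\cap I\neq\emptyset]$ grows by $\delta$.

Otherwise some selected scenario had $d(i,S)\le2r$. By the sorting, every unselected scenario also has $d(i,S)\le2r$, and so $d(j,S)\le3r$. The selected scenarios receive $i$. Thus the first alternative holds. □

*Proof of Theorem 2(a).* Let $\gamma_0=0$. In stage $\ell$, place $(\gamma_\ell-\gamma_{\ell-1})y_i$ at each facility $i$ with $y_i>0$. Each scenario records its set $S_\ell$ at the end of stage $\ell$. By then the total amount placed at $i$ is $\gamma_\ell y_i$, which gives (i). Lemma 7 and Claim 6 give (ii). There are at most $1+T|\mathcal F|$ scenarios, and a common denominator of the placed amounts is also a denominator of all their probabilities. □

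The second assertion of Theorem 1 follows from instances of the type used in [11].

**Lemma 8.** *For every $\gamma>0$ and $p\in(0,1]$, there is an instance with $h_j(p/\gamma)=1$ for all $j$ in which every random set satisfying (i) has $H_j(p)\ge3$ for some $j$.*

*Proof.* Fix an integer $q\ge\max\{2,p/\gamma\}$ and let $m$ be large. Take $m$ facilities of unit cost with $y_i=p/(\gamma q)$. For each set of $q$ facilities, create a client at distance 1 from them and at distance 3 from the others. Distinct facilities are at distance 2, and so are distinct clients. This is a metric, and $h_j(p/\gamma)=1$ for all $j$.

If $|S|=s$, the fraction of clients with $C_j\ge3$ is
$$\binom{m-s}{q}\Big/\binom mq\ \ge\ \Big(\max\Big\{0,\,1-\frac s{m-q}\Big\}\Big)^q.$$
The right side is convex and nonincreasing in $s$, and (i) gives $\mathbb E|S|\le mp/q$. By Jensen's inequality, the average of $\Pr[C_j\ge3]$ over the clients is at least $\big(1-\frac pq\cdot\frac m{m-q}\big)^q$. As $m\to\infty$, this tends to $(1-p/q)^q>1-p$. So for large $m$, some client has $\Pr[C_j<3]<p$. □

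The term $f_{\max}$ in (iii) cannot be replaced by a smaller multiple of $f_{\max}$ either. Take two facilities at distinct points, with $f=(1,0)$ and $y=(\eta,1)$, and put a client at the first. Condition (ii) forces that facility to open with positive probability, while $F^*=\eta$ is arbitrarily small.

### 3.2. A 0-Sum Game

From now on, let $W=\gamma F^*>0$. List the pairs $(j,r)$ of Claim 6 as $(j_1,r_1),\dots,(j_M,r_M)$, with
$$r_1\le r_2\le\dots\le r_M.$$
Write $I_t=B(j_t,r_t)$ and $v_t=\min\{1,\mathsf{vol}(I_t)\}$. We refer to the index $t$ as a ball.

**Definition 9 (outcomes).** In the *first game*, an outcome is a set $S$ with $f(S)<W+f_{\max}$. It *serves* ball $t$ if $d(j_t,S)\le3r_t$. In the *second game*, an outcome is such a set $S$ together with a facility $b$. It *serves* ball $t$ if $d(j_t,S\cup\{b\})\le3r_t$ and $d(j_t,S)\le5r_t$.

In both games, $d(j_t,S)\le 3r_t$ suffices to serve $t$. The designer plays an outcome. The adversary plays $c\in\mathbb R_{\ge0}^{\mathcal F}$ and $\beta\in\mathbb R_{\ge0}^M$. The designer pays
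$$\nu=\sum_{i}c_i\big(\mathbf 1[i\in S]-\overline y_i\big)+\sum_t\beta_t\big(v_t-\mathbf 1[t\text{ is served}]\big). \tag{3}$$

The next lemma is the standard argument of Carr and Vempala [6].

**Lemma 10.** *In either game, suppose that every $(c,\beta)$ has a response with $\nu\le0$. Then some distribution over outcomes satisfies (i) and serves each ball $t$ with probability at least $v_t$. If the data are rational and responses can be computed in polynomial time, so can the distribution.*

*Proof.* Write (3) as $u\cdot g(\omega)$, where $u=(c,\beta)$ and $\omega$ is the outcome. By assumption, the polyhedron
$$Q=\{u\ge0:u\cdot g(\omega)\ge1\text{ for all outcomes }\omega\}$$
is empty. By Farkas' lemma, some convex combination of the vectors $g(\omega)$ is nonpositive in every coordinate. This is the required distribution.

For the second assertion, the responses form a separation oracle for $Q$, whose inequalities have polynomial encoding length. The ellipsoid method decides the emptiness of such a polyhedron in polynomial time [10, Theorem 6.4.1]. The same run is valid for the polyhedron defined by $u\ge0$ and the returned outcomes alone, so that polyhedron is empty too. Hence a suitable combination of these polynomially many outcomes exists, and linear programming finds it. □

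By Claim 6, it remains to find responses in the first game for Theorem 1, and efficient responses in the second game for Theorem 2(b). Fix $(c,\beta)$.

### 3.3. Dual Ascent and Admissible Labellings

For a multiplier $z\ge0$, give facility $i$ the price $a_i=c_i+zf_i$. Define the *bids* $\alpha_1,\dots,\alpha_M$ in this order by
$$\alpha_t=\min\Big\{\beta_t,\ \min_{i\in I_t}\big(a_i-L_i(t-1)\big)\Big\},\qquad\text{where}\quad L_i(t)=\sum_{s\le t:\ i\in I_s}\alpha_s. \tag{4}$$
By induction,
$$0\le\alpha_t\le\beta_t\quad\text{and}\quad L_i(t)\le a_i\qquad\text{for all } i \text{ and } t. \tag{5}$$

**Definition 11 (labellings).** A *labelling* is a map $\sigma:\mathcal F\to\{0,1,\dots,M,\infty\}$. A ball $t$ is *stopped* by $\sigma$ if some $i\in I_t$ has $\sigma_i\le t$. Such an $i$ is a *witness* of $t$. The labelling is *admissible at $z$* if

1. $L_i(\sigma_i)=a_i$ whenever $\sigma_i<\infty$;
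2. $\alpha_t=\beta_t$ whenever $t$ is not stopped.

Let $\tau^z_i$ be the least $t\ge0$ with $L_i(t)=a_i$, or $\infty$ if there is none.

**Claim 12.** *The labelling $\tau^z$ is admissible at $z$. If $\sigma$ is admissible at $z$, so is every labelling that agrees at each facility with $\sigma$ or with $\tau^z$.*

*Proof.* Condition 1 holds for $\tau^z$ by definition. If $\alpha_t<\beta_t$, then (4) gives some $i\in I_t$ with $L_i(t)=a_i$, so $t$ is stopped by $\tau^z$.

For a mixed labelling, condition 1 holds facility by facility. Condition 1 for $\sigma$ also implies $\tau^z\le\sigma$. So the mixed labelling stops every ball that $\sigma$ stops, which gives condition 2. □

**Definition 13 (conflict graph).** The vertices of $G_\sigma$ are the facilities with finite labels. Distinct vertices $i,i'$ are adjacent if both lie in $I_t$ for some $t\le\min\{\sigma_i,\sigma_{i'}\}$.

Adjacency depends only on the labels of the two ends. So if $\sigma$ and $\sigma'$ differ only at $i$, deleting $i$ from $G_\sigma$ and from $G_{\sigma'}$ leaves the same graph. The next claim is where we use the order of the balls.

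**Claim 14.** *If $\sigma_i\le t$, every neighbor of $i$ in $G_\sigma$ is within distance $2r_t$ of $i$. Consequently, every maximal independent set $S$ of $G_\sigma$ has $d(j_t,S)\le3r_t$ for every stopped ball $t$.*

*Proof.* A neighbor of $i$ shares with it a ball $I_s$ with $s\le\sigma_i\le t$. Their distance is at most $2r_s\le2r_t$. For the second assertion, a witness of $t$ is within $r_t$ of $j_t$, and it either belongs to $S$ or has a neighbor in $S$. □

**Lemma 15.** *Let $\sigma$ be admissible at $z$. Consider an outcome of either game whose set $S$ is independent in $G_\sigma$ and which serves every stopped ball. If $z=0$ or $f(S)\ge W$, then $\nu\le0$.*

*Proof.* By condition 1,
$$\sum_{i\in S}c_i+zf(S)=\sum_{i\in S}\ \sum_{t\le\sigma_i:\ i\in I_t}\alpha_t.$$
Since $S$ is independent, no ball appears twice on the right. Every ball that appears meets $S$ and is therefore served. An unserved ball is not stopped, so it has $\beta_t=\alpha_t$. Thus,
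$$\sum_{i\in S}c_i+zf(S)+\sum_{t\text{ unserved}}\beta_t\le\sum_t\alpha_t. \tag{6}$$
By (5) and the definition of $v_t$,
$$\begin{aligned}\sum_t\alpha_t&\le\sum_t\alpha_t\mathsf{vol}(I_t)+\sum_t\beta_t(1-v_t)\\&=\sum_i\overline y_iL_i(M)+\sum_t\beta_t(1-v_t)\\&\le\sum_ic_i\overline y_i+zW+\sum_t\beta_t(1-v_t).\end{aligned} \tag{7}$$
Combining (6) and (7) gives $\nu\le z(W-f(S))\le0$. □

We now choose $z$. Since $W>0$, some facility has positive cost. Let
$$\bar z=\frac{1+\sum_t\beta_t}{\min\{f_i:f_i>0\}}.$$
At $\bar z$, the price of a facility of positive cost exceeds the sum of all bids. Hence
$$\text{every vertex of }G_{\tau^{\bar z}}\text{ has cost }0. \tag{8}$$

The next lemma is a parametric search in the manner of Megiddo [17]. It needs no monotonicity in $z$.

**Lemma 16.** *Classify each labelling as large or small, in any way such that $\tau^0$ is large and $\tau^{\bar z}$ is small. Then there are $z\in[0,\bar z]$, a large labelling $\sigma$ and a small labelling $\sigma'$ that are both admissible at $z$ and differ at exactly one facility. For rational data, they can be found in polynomial time with polynomially many classifications.*

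*Proof.* We maintain an interval $[z_1,z_2]$ with $\tau^{z_1}$ large and $\tau^{z_2}$ small, starting from $[0,\bar z]$. Before round $t$, the bids $\alpha_1,\dots,\alpha_{t-1}$ are affine functions of $z$ on this interval. By (4), $\alpha_t$ is then the minimum of at most $|\mathcal F|+1$ affine functions. Cut the interval at the at most $|\mathcal F|$ breakpoints of $\alpha_t$, and classify $\tau^z$ at each cut point. Some piece has a large left end and a small right end, and we keep it.

After $M$ rounds all bids are affine on $[z_1,z_2]$. Let $\rho=\tau^{(z_1+z_2)/2}$. Consider the functions $a_i-L_i(\rho_i)$ for $\rho_i<\infty$, and the functions $\beta_t-\alpha_t$ for the balls $t$ not stopped by $\rho$. Each is affine and nonnegative on the interval, and each vanishes at the midpoint. So each vanishes throughout, and $\rho$ is admissible at both ends.

Take $z=z_1$ if $\rho$ is small and $z=z_2$ if it is large. Then $\rho$ and $\tau^z$ are in different classes. Change $\rho$ into $\tau^z$ one facility at a time. By Claim 12 all intermediate labellings are admissible at $z$, and some step changes the class.

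It remains to bound the size of the numbers. By induction on (4), each affine function considered in round $t$ is an integer combination of the $\beta_s$ and the $c_i+zf_i$, with coefficients of total absolute value at most $2^{t-1}$. Every cut point is the intersection of two such functions, so it has polynomial encoding length. □

### 3.4. A Response in the First Game

*Proof of Theorem 1.* Call $\sigma$ large if $G_\sigma$ has an independent set of cost at least $W$, and small otherwise. By (8), $\tau^{\bar z}$ is small.

If $\tau^0$ is small, play any maximal independent set of $G_{\tau^0}$. Its cost is less than $W$. Claim 14 and Lemma 15 with $z=0$ give $\nu\le0$.

Otherwise take $z,\sigma,\sigma'$ from Lemma 16, and let $i$ be the facility at which the labellings differ. Since $\sigma$ is large, $G_\sigma$ has a maximal independent set $S$ with $f(S)\ge W$. The set $S\setminus\{i\}$ is independent in $G_{\sigma'}$, so it costs less than $W$. Therefore
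$$W\le f(S)<W+f_{\max}.$$
So $S$ is an outcome, and Claim 14 and Lemma 15 give $\nu\le0$.

Lemma 10 and Claim 6 now give (i), (ii) and (iii). The second assertion of the theorem is Lemma 8. □

### 3.5. An Efficient Response in the Second Game

We replace maximum weight independent sets by greedy ones. Scan the vertices of $G_\sigma$ by nondecreasing label, breaking ties in a fixed order. Pick each vertex that has no picked neighbor. Let $K(\sigma)$ be the resulting maximal independent set.

Changing one label can change the cost of $K(\sigma)$ greatly. The next lemma shows that a single extra facility bridges such a jump.

**Lemma 17.** *Suppose that $f(K(\sigma))<W$, and that we are given an independent set $A$ of $G_\sigma$ with $f(A)\ge W$. In polynomial time we can find an independent set $S$ and a vertex $b$ such that $W\le f(S)<W+f_{\max}$ and $(S,b)$ serves every ball stopped by $\sigma$.*

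*Proof.* Let $b_1,\dots,b_q$ be the vertices of $K(\sigma)$ in the order in which they were picked. Start with $S=A$. For $\ell=1,\dots,q$, let $b=b_\ell$ and repeat the following steps while $b\notin S$.

1. Add to $S$, one at a time, vertices that are neither $b$ nor neighbors of $b$, as long as this can be done keeping $S$ independent.
2. If $S$ contains no neighbor of $b$, add $b$ to $S$.
3. Otherwise choose a neighbor $e\in S$ of $b$. If $f(S\setminus\{e\})<W$, return $(S,b)$. If not, delete $e$ from $S$.

The set $S$ stays independent, and its cost stays at least $W$. A repetition that does not return either adds $b$ or reduces the number of neighbors of $b$ in $S$. So the running time is polynomial.

A deleted vertex is adjacent to a vertex of $K(\sigma)$, so it is not in $K(\sigma)$. Thus $b_1,\dots,b_{\ell-1}\in S$ throughout stage $\ell$. If the procedure never returned, it would end with $S\supseteq K(\sigma)$. By maximality we would have $S=K(\sigma)$, contradicting $f(K(\sigma))<W$.

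So the procedure returns in some stage $\ell$, and then $f(S)<W+f_e\le W+f_{\max}$. Let $t$ be a stopped ball with witness $i$. If $i$ is in $S$ or has a neighbor in $S$, then $d(j_t,S)\le3r_t$ by Claim 14, and $t$ is served.

Assume that neither holds. Step 1 did not add $i$, so $i$ is $b$ or a neighbor of $b$. By Claim 14,
$$d(j_t,b)\le3r_t.$$
Moreover, $i$ is neither equal nor adjacent to any of $b_1,\dots,b_{\ell-1}$, since these lie in $S$. The vertex $b=b_\ell$ is the first in the scan with this property. Hence $\sigma_b\le\sigma_i\le t$. Claim 14 applied to $b$ gives $d(b,e)\le2r_t$, and so $d(j_t,S)\le5r_t$. Again $t$ is served. □

*Proof of Theorem 2(b).* Call $\sigma$ large if $f(K(\sigma))\ge W$, and small otherwise. This can be tested in polynomial time, and $\tau^{\bar z}$ is small by (8).

If $\tau^0$ is small, play $K(\tau^0)$ with an arbitrary $b$. Claim 14 and Lemma 15 with $z=0$ give $\nu\le0$.

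Otherwise compute $z,\sigma,\sigma'$ by Lemma 16, and let $i$ be the facility at which the labellings differ. There are two cases.

1. $f(K(\sigma))<W+f_{\max}$. Play $K(\sigma)$ with an arbitrary $b$. Claim 14 and Lemma 15 give $\nu\le0$.
2. $f(K(\sigma))\ge W+f_{\max}$. Then $A=K(\sigma)\setminus\{i\}$ is independent in $G_{\sigma'}$ and costs at least $W$. Play the pair that Lemma 17 finds for $\sigma'$ and $A$. Lemma 15 applied to $\sigma'$ gives $\nu\le0$.

The theorem follows from Lemma 10 and Claim 6. □

### 3.6. Opening at Most $k$ Facilities

*Proof of Corollary 3.* Let all facility costs be 1. When $W$ is an integer, (iii) says that $|S|\le W$.

(a) Pad the sets of the assumed distribution to size $k$. Their marginals satisfy
$$y\in[0,1]^{\mathcal F},\qquad\sum_iy_i=k,\qquad\sum_{i\in B(j,r_j)}y_i\ge p_j\quad\forall j.$$
So we can find such a $y$ by linear programming. Theorem 2(b) with $\gamma=1$ gives the first two guarantees.

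For the third, suppose first that $k>1/\epsilon$. Apply Theorem 2(b) with $\gamma=1-1/k$. Then $W=k-1$, the set $S\cup\{b\}$ has at most $k$ elements, and $\mathsf{vol}(B(j,r_j))\ge(1-\epsilon)p_j$. If $k\le1/\epsilon$, there are polynomially many sets of at most $k$ facilities. By Theorem 1, some distribution over them has $\Pr[C_j\le3r_j]\ge p_j$ for all $j$, and linear programming finds one.

(b) In this problem we are given radii $r_j>0$ and a number $N$ with $1\le N\le|\mathcal C|$. We seek at most $k$ facilities and the least $\theta$ such that at least $N$ clients have $C_j\le\theta r_j$. The value $\theta^*$ of the natural LP is the least $\theta$ for which some $y\in[0,1]^{\mathcal F}$ satisfies
$$\sum_iy_i=k,\qquad\sum_j\min\Big\{1,\sum_{i\in B(j,\theta r_j)}y_i\Big\}\ge N.$$
It is at most the optimum. It is also one of the ratios $d(i,j)/r_j$, so it can be computed in polynomial time together with $y$.

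Apply Theorem 1 to this $y$ with $\gamma=1$. The expected number of clients with $C_j\le3\theta^*r_j$ is at least $N$. Some outcome has at least $N$ such clients, so the optimum is at most $3\theta^*$. In the same way, one of the polynomially many sets $S$ computed in Theorem 2(b) achieves $5\theta^*$.

Finally, take the instance of Lemma 8 with $\gamma=p=1$, $q=2$ and $m=4$. Let $k=2$, $N=6$ and $r_j=1$ for all $j$. Then $\theta^*=1$. Any two facilities leave the client of the complementary pair at distance 3. Hence the integrality gap is exactly 3. □

## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. *SIAM J. Comput.*, 49(4), 2020.

[2] A. Archer, R. Rajagopalan, and D. B. Shmoys. Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. In *ESA*, 2003.

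[3] T. Bajpai, D. Chakrabarty, C. Chekuri, and M. Negahbani. Revisiting priority $k$-center: fairness and outliers. In *ICALP*, 2021.

[4] J. Byrka. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. In *APPROX/RANDOM*, pages 29–43, 2007.

[5] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[6] R. Carr and S. Vempala. Randomized metarounding. *Random Struct. Algorithms*, 20(3):343–352, 2002.

[7] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[8] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

[9] C. Chekuri and J. Song. Colorful priority $k$-supplier. arXiv preprint, 2024.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

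[11] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 31(1):228–248, 1999.

[12] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[13] D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh. Approximation algorithms for stochastic clustering. *J. Mach. Learn. Res.*, 20, 2019.

[14] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.

[15] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.

[16] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Inf. Comput.*, 222:45–58, 2013.

[17] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 4(4):414–424, 1979.

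[18] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[19] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, pages 265–274, 1997.
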